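\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\Large\bf Short Proofs for the Nonlinear Noisy Integrate\&Fire\\
Model: blow-up and steady states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nonlinear Noisy Leaky Integrate and Fire (NNLIF) equation governs the
distribution of voltages in a large network of neurons. C\'aceres, Carrillo
and Perthame proved that excitatory networks blow up when they start close to
the firing potential and, for constant noise, gave conditions for having no
steady state, exactly one, or at least two. We give short, self-contained
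proofs of both theorems in their full generality. Both rest on one explicit
function, the integral of a Gaussian exponential between the reset and firing
potentials. As a by-product, for linear drift, constant noise and any positive
connectivity other than the distance between these two potentials, we show that
there is no global weak solution when there is no steady state.
\end{abstract}

\noindent{\bf AMS Class. No}: 35K60, 35B44, 92B20

\section{Introduction}
\label{sec:intro}

In the NNLIF model \cite{BrHa,CCP}, the voltage of a neuron is driven by a
leak, by noise and by the activity of the network. On reaching the firing
potential $V_F$, it restarts from the reset potential $V_R<V_F$. The density
$p(v,t)$ of voltages and the firing rate $N(t)$ solve
\begin{equation}\label{eq:nif}
\left\{\begin{array}{l}
\p_t p+\p_v\big[h(v,N)\,p\big]-a(N)\,\p_v^2p=N\,\delta(v-V_R),
\qquad v\le V_F,\\[2mm]
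p(V_F,t)=p(-\infty,t)=0,\qquad N(t)=-a(N(t))\,\p_vp(V_F,t),
\end{array}\right.
\end{equation}
starting from a probability density $p^0$. The standard coefficients are
\begin{equation}\label{as:standard}
h(v,N)=bN-v,\qquad a(N)=a_0>0 .
\end{equation}
The network is excitatory if the connectivity $b$ is positive and inhibitory if
it is negative. We write $L=V_F-V_R$ and $V_F^+=\max(V_F,0)$. No sign is
imposed on $V_R$ or $V_F$.

The two main results of C\'aceres, Carrillo and Perthame \cite{CCP} are a
blow-up criterion (their Theorem~2.2) and a description of the number of steady
states (their Theorem~3.1). The simplest proofs that we know are the original
ones, which are also those reported in the survey \cite[Sections 1.3 and
1.5]{CR}.

For blow-up, the argument of \cite{CCP} is already short. It follows the moment
$\int e^{\mu v}p\,dv$ with a fixed large exponent. After estimating the leak, one
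uses Gronwall's lemma to keep the moment above a threshold, and then uses it
again to obtain exponential growth. This method has been adapted to other
networks in \cite{CP,CS}. Roux and Salort \cite{RS} combined it with a study of
the first moment to prove that all fast-decaying solutions blow up when $b$ is
large, see \cite[Theorem 1.13]{CR}. For steady states, the proof in \cite{CCP}
takes several pages. It uses two representations of an integral $I(N)$, a
Taylor estimate, asymptotics of the error function, a perturbation argument as
$b\to0$ and a Gaussian tail bound.

We base both proofs on the functions
\begin{equation}\label{def:g}
\psi(v,s)=e^{sv-a_0s^2/2},\qquad g(s)=\int_{V_R}^{V_F}\psi(v,s)\,dv,
\qquad s\ge0 .
\end{equation}
Clearly $g$ is smooth and positive, $g(0)=L$, and $g$, $g'$ have Gaussian
decay. From $\p_v\psi=s\psi$ and $\p_s\psi=(v-a_0s)\psi$ we get
\begin{equation}\label{eq:g}
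s\,g(s)=\psi(V_F,s)-\psi(V_R,s),\qquad g'(s)\le (V_F-a_0s)\,g(s).
\end{equation}
For blow-up, we let the exponent move and test the equation with
$\psi(v,\mu e^t)$. Leak and noise then cancel, and the moment tends to zero by
construction, so no growth estimate is needed. For steady states, we write the
mass condition as $\Phi(bN)=b$, where $\Phi$ does not depend on $b$ and is, on
the positive axis, an average of $g$. Its upper bound and its limit at infinity
can be read off, and the asymptotic analysis disappears.

These tools have a history. Testing with an exponential is the idea of
\cite{CCP}, and the stationary formulas \eqref{eq:profile} and \eqref{eq:mass},
which we rederive, are found there up to scaling. The function
$\psi(v,\mu e^t)$ gives the classical exponential martingale of the
Ornstein--Uhlenbeck process. Such martingales have long been used in first
passage problems, see \cite{Shepp}, and the underlying dilation $v\mapsto e^tv$
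was applied to \eqref{eq:nif} in \cite{CGGS}. A function of the same form as
$\Phi$ is used by Perthame, Rieutord and Salort \cite{PRS} to study the steady
states of a model with superlinear drift.

Section~\ref{sec:bu} proves the blow-up theorem and Section~\ref{sec:stst} the
theorem on steady states. They are independent of each other and use no result
from the literature. Section~\ref{sec:sharp} is a supplement that links the two
subjects.

\section{Finite time blow-up for weak solutions}
\label{sec:bu}

We first fix the class of solutions.

\begin{definition}\label{def:weak}
A global weak solution of \eqref{eq:nif} consists of nonnegative functions
$p\in L^\infty(\R^+;L^1(-\infty,V_F))$ and $N\in L^1_{\rm loc}([0,\infty))$
such that, for all $T>0$,
\begin{align}
\int_{-\infty}^{V_F}\!\phi(v,T)p(v,T)\,dv
={}&\int_{-\infty}^{V_F}\!\phi(v,0)p^0(v)\,dv
-\int_0^T\! N\,\big[\phi(V_F,t)-\phi(V_R,t)\big]\,dt\nonumber\\
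&+\int_0^T\!\!\int_{-\infty}^{V_F}
\big[\p_t\phi+h(v,N)\,\p_v\phi+a(N)\,\p_v^2\phi\big]\,p\,dv\,dt,
\label{eq:weak}
\end{align}
with convergent integrals, whenever $\phi$ is smooth and $\phi$, $\p_t\phi$,
$v\p_v\phi$, $\p_v^2\phi$ are bounded on $(-\infty,V_F]\times[0,T]$.
\end{definition}

This class contains the weak solutions of \cite[Definition 2.1]{CCP}. The
choice $\phi=1$ shows that $p(\cdot,t)$ has mass one.

\begin{theorem}[Blow-up]\label{th:bu}
Let $b>0$ and suppose that, for all $v\le V_F$ and $N\ge0$,
\begin{equation}\label{as:general}
h(v,N)+v\ge bN,\qquad a(N)\ge a_0>0 .
\end{equation}
If, for some $\mu>0$ with $\mu\ge V_F/a_0$,
\begin{equation}\label{as:data}
\int_{-\infty}^{V_F}e^{\mu v}p^0(v)\,dv\ \ge\
\frac{e^{\mu V_F}-e^{\mu V_R}}{b\mu},
\end{equation}
then \eqref{eq:nif} has no global weak solution.
\end{theorem}

The threshold \eqref{as:data} is exactly the one obtained in the proof in
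\cite{CCP}. When also $\mu\ge1/b$, it is smaller than $e^{\mu V_F}$. Hence, for
each $b>0$, the theorem applies to all $p^0$ concentrated close enough to $V_F$.

\begin{proof}
Suppose that a global weak solution exists, and set
\[
s=s(t)=\mu e^t,\qquad \phi(v,t)=\psi(v,s(t)),\qquad
M(t)=\int_{-\infty}^{V_F}\phi\,p\,dv .
\]
Since $p$ has mass one, $M(t)\le\psi(V_F,s(t))\to0$ as $t\to\infty$. The test
function $\phi$ is admissible, and by \eqref{as:general}
\[
\p_t\phi+h\,\p_v\phi+a(N)\,\p_v^2\phi
=\big[s(v+h)+s^2(a(N)-a_0)\big]\phi\ \ge\ bsN\phi .
\]
By \eqref{eq:weak} and \eqref{eq:g}, $M$ is locally absolutely continuous and
\begin{equation}\label{eq:key}
M'\ \ge\ sN\,\big[bM-g(s)\big]\qquad\text{a.e.}
\end{equation}
Again by \eqref{eq:g}, $g$ is nonincreasing on $[\mu,\infty)$, so we may replace
$g(s)$ by $g(\mu)$ in \eqref{eq:key}. Therefore
\[
\big[bM(t)-g(\mu)\big]\exp\Big(-b\int_0^t s(r)N(r)\,dr\Big)
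\]
is nondecreasing. Condition \eqref{as:data} says that it is nonnegative at
$t=0$. Thus $bM(t)\ge g(\mu)>0$ for all $t$, which contradicts $M(t)\to0$.
\end{proof}

Inequality \eqref{eq:key} holds for every $\mu>0$, however small. For this
reason the same lines give blow-up for all data when $b$ is large, with no need
to show first that the solution concentrates.

\begin{corollary}\label{cor:all}
Under \eqref{as:general}, if $b>\sup g$, then no initial probability density
gives a global weak solution.
\end{corollary}

\begin{proof}
By dominated convergence, $M(0)\to1$ as $\mu\to0$. Choose $\mu$ such that
$bM(0)\ge\sup g$, and argue as above with $\sup g$ in place of $g(\mu)$.
\end{proof}

This recovers the large connectivity result of \cite{RS}, without a decay
assumption. For $V_F\le0$ we have $\sup g=L$. In that case \cite{RS} also treats
the endpoint $b=L$ for fast-decaying solutions, which we do not.

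\section{Steady states}
\label{sec:stst}

\subsection{Generalities}

In this section the coefficients are given by \eqref{as:standard}. As in
\cite{CCP}, a steady state is a time-independent solution $(p,N)$ of
\eqref{eq:nif}, in the sense of distributions, where $p$ is a locally Lipschitz
probability density that is $C^1$ away from $V_R$.

The flux $(bN-v)p-a_0p'$ has derivative $N\delta(v-V_R)$ and equals $N$ at
$V_F$. The stationary problem is therefore the first order equation
\[
(bN-v)p-a_0p'=N\,\mathbf 1_{\{v>V_R\}},\qquad p(V_F)=0,
\]
whose only solution is
\begin{equation}\label{eq:profile}
p(v)=\frac N{a_0}\int_{\max(v,V_R)}^{V_F}
\exp\Big(\frac{(w-bN)^2-(v-bN)^2}{2a_0}\Big)\,dw .
\end{equation}
To compute its mass, integrate first in $v<w$ and put $v=w-a_0s$. The integrand
becomes $e^{-bNs}\psi(w,s)$, so that
\begin{equation}\label{eq:mass}
\int_{-\infty}^{V_F}p\,dv=N\,I(N),\qquad
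I(N):=\int_0^\infty e^{-bNs}g(s)\,ds .
\end{equation}
This is the function $I$ of \cite{CCP}. Steady states correspond one-to-one to
the numbers $N>0$ with $NI(N)=1$, and there is exactly one if $b=0$. For
$b\ne0$ we put $x=bN$, and the condition becomes
\begin{equation}\label{def:Phi}
\Phi(x)=b,\qquad\text{where}\quad \Phi(x):=x\int_0^\infty e^{-xs}g(s)\,ds .
\end{equation}
Since $\Phi(x)$ has the sign of $x$, every real root gives a positive $N$. So
\emph{the number of steady states is the number of real roots of $\Phi=b$}.

The function $\Phi$ is smooth on $\R$ by the Gaussian decay of $g$, and
$\Phi(0)=0$, $\Phi'(0)=I(0)>0$. For $x>0$ we have
$\Phi(x)=\int_0^\infty e^{-u}g(u/x)\,du$. As $g$ is positive, bounded and
continuous, this gives
\begin{equation}\label{eq:Phi}
0<\Phi(x)\le\sup g\quad\text{for }x>0,\qquad
\Phi(+\infty)=g(0)=L .
\end{equation}

\subsection{Number of steady states}

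\begin{theorem}\label{th:stst}
Assume \eqref{as:standard}.
\begin{itemize}
\item[i)] If $b\le0$, or if $b>0$ is small enough, there is exactly one steady
state.
\item[ii)] There is at least one steady state if $0<b<L$, and also if
\begin{equation}\label{as:two}
0<a_0b<L^2V_R .
\end{equation}
\item[iii)] If \eqref{as:two} holds and $b>L$, there are at least two.
\item[iv)] There is none if
\begin{equation}\label{as:none}
b>L+V_F^+I(0).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
In {\rm\cite[Theorem 3.1]{CCP}} the corresponding conditions are
$0<2a_0b<L^2V_R$ and $b>\max\big(2L,2V_FI(0)\big)$. They imply \eqref{as:two}
and \eqref{as:none} respectively, so Theorem~{\rm\ref{th:stst}} contains that
result.
\end{remark}

\noindent{\bf Proof of i).} For $x\le0$, the quantity
$-\Phi(x)=|x|\int_0^\infty e^{|x|s}g(s)\,ds$ increases strictly from $0$ to
$\infty$ with $|x|$. This settles $b<0$, and $b=0$ was treated above. Since
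$\Phi'(0)>0$, the function $\Phi$ is strictly increasing on some interval
$[0,x_0]$ with $x_0>0$. By \eqref{eq:Phi}, $m=\inf_{x\ge x_0}\Phi(x)$ is
positive. For $0<b<m$, there is one root in $(0,x_0)$ and no other.

\medskip
\noindent{\bf Proof of ii) and iii).} If $0<b<L$, then
$\Phi(0)<b<\Phi(+\infty)$ and there is a root. Under \eqref{as:two} we have
$V_R>0$. Since $sy-a_0s^2/2\ge0$ for $0\le s\le 2y/a_0$,
\[
\Phi(V_R)=V_R\int_0^L\!\!\int_0^\infty e^{sy-a_0s^2/2}\,ds\,dy
\ \ge\ V_R\int_0^L\frac{2y}{a_0}\,dy=\frac{L^2V_R}{a_0}>b .
\]
So there is a root in $(0,V_R)$. If moreover $b>L=\Phi(+\infty)$, there is
another one in $(V_R,\infty)$.

\medskip
\noindent{\bf Proof of iv).} By \eqref{eq:g}, $g'\le V_F^+g$. Integration gives
$\sup g\le L+V_F^+I(0)<b$, so there is no root by \eqref{eq:Phi}. \qed

\section{Blow-up in the absence of steady states}
\label{sec:sharp}

The last proof and Corollary~\ref{cor:all} show that \eqref{as:none} excludes
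all global weak solutions, and not only the stationary ones. Blow-up is expected
whenever there is no steady state, see \cite[Remark 3.2]{CCP} and \cite{CCR},
and the analogous statement for pulse-coupled oscillators without noise is
proved in \cite{CDRZ}. We are not aware of an earlier proof for \eqref{eq:nif}.
Except at $b=L$, it follows by averaging \eqref{eq:key} over $\log\mu$.

\begin{theorem}\label{th:sharp}
Under \eqref{as:general}, if $b>b_*:=\sup_{x\ge0}\Phi(x)$, then no initial
probability density gives a global weak solution.
\end{theorem}

\begin{corollary}\label{cor:sharp}
Assume \eqref{as:standard} with $b>0$ and $b\ne L$. If there is no steady state,
then no initial probability density gives a global weak solution.
\end{corollary}

\begin{proof}
As $\Phi(0)=0$ and $\Phi=b$ has no root, $\Phi<b$ on $[0,\infty)$. Since
$b\ne L$, we also have $\Phi(+\infty)<b$. Hence $b_*<b$, and
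Theorem~\ref{th:sharp} applies.
\end{proof}

The constant $b_*$ cannot be lowered. Indeed, under \eqref{as:standard} each
$b\in(0,b_*)$ has a steady state, which is a global weak solution.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $(p,N)$ be a global weak solution. We use the time average of the input
that also appears in \cite{CGGS,Flux},
\[
x(t)=b\int_0^te^{r-t}N(r)\,dr\quad(t\ge0),\qquad x(t)=0\quad(t<0).
\]
Take any $\mu>0$, with $s$ and $M$ as in Section~\ref{sec:bu}. Then
$(sx)'=bsN$, so \eqref{eq:key} gives
\[
\frac{d}{dt}\Big(e^{-sx}\big[bM-g(s)\big]\Big)\ \ge\ -s\,g'(s)\,e^{-sx}.
\]
The differentiated quantity tends to $0$ as $t\to\infty$. Integrating over
$t>0$, with $s$ as the new variable, we find
\[
bM(0)\le g(\mu)+\int_\mu^\infty g'(s)\,e^{-s\,x(\log(s/\mu))}\,ds .
\]
Put $\mu=e^{-\tau}$. Since $g(\mu)=L+\int_0^\mu g'$ and $x$ vanishes at negative
times, this reads
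\begin{equation}\label{eq:shift}
b\int_{-\infty}^{V_F}\psi(v,e^{-\tau})\,p^0(v)\,dv\ \le\
L+\int_0^\infty g'(s)\,e^{-s\,x(\tau+\log s)}\,ds .
\end{equation}
Without the shift by $\log s$, the right-hand side would equal
$\Phi(x(\tau))\le b_*$, by integration by parts in \eqref{def:Phi}. Now, for a
measurable $f:\R\to[0,1]$ and $c\in\R$,
\[
\Big|\int_0^T\big[f(\tau+c)-f(\tau)\big]\,d\tau\Big|
=\Big|\int_T^{T+c}f-\int_0^cf\Big|\le|c| .
\]
We apply this to $f(\tau)=e^{-sx(\tau)}$ and $c=\log s$, for each $s>0$. By
Fubini's theorem, the mean of the right-hand side of \eqref{eq:shift} over
$\tau\in[0,T]$ is at most
\[
b_*+\frac1T\int_0^\infty|g'(s)\log s|\,ds,
\]
and the last integral is finite. The left-hand side of \eqref{eq:shift} tends to
$b$ as $\tau\to\infty$, hence so does its mean as $T\to\infty$. We conclude that
$b\le b_*$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Both theorems of \cite{CCP} come down to comparing the connectivity with the
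function $g$. Blow-up follows from the single inequality \eqref{eq:key}, and the
steady states are counted by the intermediate value theorem applied to $\Phi$.
For the standard coefficients, the supremum of $\Phi$ is the connectivity beyond
which steady states and global weak solutions both cease to exist.

As in \cite{CCP}, blow-up here means that no global weak solution exists, and
the proofs do not describe the singularity. We have not considered steady states
when the noise depends on $N$, nor the value $b=L$ in
Corollary~\ref{cor:sharp}.

\end{document}
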